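# THE SECOND-ORDER CHAIN RULE FOR CONVEX INTEGRAL FUNCTIONALS AND SYSTEMS OF D'ALEMBERT TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I_f$ be a convex integral functional on $L^p(S;\mathbb R^d)$, where $S$ has finite measure and $1<p<+\infty$, and let $A$ be a continuous linear operator from a reflexive Banach space into this space. We ask for which $A$ the second Mosco derivative of $I_f\circ A$ can be computed under the integral sign whenever the integrand has a second derivative almost everywhere and the second-order subdifferential of $I_f$ is bounded. If $A$ has closed range, the answer is that $\ker A^*$ must be closed under convergence in measure. We then decide this condition for every homogeneous differential operator with constant coefficients, acting with Dirichlet conditions on a bounded open set. It holds if and only if finitely many families of ridge functions with polynomial amplitudes generate all the solutions of the adjoint system. Scalar operators, operators of constant rank, first-order systems and moment constraints are treated as applications.

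## 1. INTRODUCTION

Many variational problems involve a cost of the form

$$u\in X\mapsto C_f(u):=I_f(Au)=\int_S f(s,(Au)(s))\,\mu(ds),$$

where $f$ is a normal convex integrand and $A:X\to L^p$ is linear. The second-order theory of $I_f$ itself is well developed. Do [Do] showed that its second Mosco derivative is the integral of the second derivative of $f$; see also Levy [Le] and Loewen and Zheng [LZ]. Moussaoui and Seeger [MS] extended Do's formula and computed the second-order subdifferential $\partial^2I_f$. They also treated the operator $Au=\dot u$ on an interval, for which they obtained

$$C_f''(\bar u,A^*\bar z;h)=\int_S f''\big(s,(A\bar u)(s),\bar z(s);(Ah)(s)\big)\,\mu(ds).\tag{1.1}$$

Their argument [MS, Proposition 4.1] rests on the surjectivity of $A$. For functionals on Sobolev spaces, second derivatives have been obtained under conditions on the integrand or on the reference point by Noll [No] and Christof [Ch], among others.

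This paper asks what can replace surjectivity: *for which operators $A$ does (1.1) hold for all integrands?* A qualification is needed even in finite dimension, and we assume that $\partial^2I_f(A\bar u,\bar z)$ is bounded. With this understanding we give a necessary and sufficient condition on $A$. When the condition fails, $C_f''$ may fail to exist although each $f(s,\cdot)$ vanishes near the reference point.

Our main result concerns homogeneous differential operators with constant coefficients and Dirichlet conditions. For these, (1.1) holds for all integrands exactly when the solutions of the adjoint system are generated by finitely many expressions

$$\text{(arbitrary function of some linear forms)}\times\text{(fixed vector polynomial)}.$$

The model is d'Alembert's solution $g_1(x+t)+g_2(x-t)$ of the wave equation. Thus (1.1) holds for the divergence and for the wave operator in one space variable. In two or more space variables it fails for the gradient, the Laplacian and the wave operator.

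The proof determines the homogeneous systems whose solution spaces are closed under convergence in measure. Earlier work contains instances of both alternatives. Alberti's Lusin-type theorem [Al] implies that gradients are dense in measure, and De Masi and Gasparetto [DG] prove such a theorem for the solutions of a class of first-order systems. In the other direction, Austin [Au, Corollary A″] shows that scalar sums of functions invariant under given closed subgroups of a compact abelian group are closed in probability. Boman [Bo] studies when sums of ridge functions are closed in $L^p$, and Hartz [Ha] proves that finite sums of Fock spaces are closed. We use Hartz's method in the appendix. We know of no earlier characterization covering all homogeneous systems, either for closedness in measure or for (1.1).

Section 2 deals with a general operator $A$. Section 3 contains the classification of differential operators, and Section 4 makes it explicit in several cases.

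## 2. THE CHAIN RULE FOR A GENERAL LINEAR OPERATOR

In this section $(S,\mu)$ is a complete finite measure space, $1<p<+\infty$, and $q$ is the conjugate exponent. We write $L^p$ for $L^p(S;\mathbb R^d)$. The space $X$ is a reflexive Banach space, and $A:X\to L^p$ is linear and continuous.

For a proper convex lower-semicontinuous function $F$ and $\bar y\in\partial F(\bar u)$, put

$$\delta_t^2F(\bar u,\bar y;h):=\frac2{t^2}\big[F(\bar u+th)-F(\bar u)-t\langle\bar y,h\rangle\big].$$

A function $F''(\bar u,\bar y;\cdot)$ is the *Mosco limit* of these quotients if, for every $h$ and every $t_k\to0^+$,

$$\liminf\delta_{t_k}^2F(\bar u,\bar y;h_k)\ge F''(\bar u,\bar y;h)\quad\text{whenever }h_k\to h\text{ weakly},$$

and the quotients converge to $F''(\bar u,\bar y;h)$ along some strongly convergent sequence $h_k\to h$. The *second-order subdifferential* $\partial^2F(\bar u,\bar y)$ is then the closed convex set whose support function is $[F''(\bar u,\bar y;\cdot)]^{1/2}$; see [MS, Section 2].

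Let $f:S\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be a normal convex integrand, let $\bar u\in X$ and $\bar z\in L^q$, and put $\bar v=A\bar u$. Consider the assumptions

$$f(\cdot,\bar v(\cdot))\text{ is integrable, and }\bar z(s)\in\partial f(s,\bar v(s))\text{ for a.e. }s;\tag{2.1}$$

$$\text{the Mosco limit }\varphi(s,\cdot):=f''(s,\bar v(s),\bar z(s);\cdot)\text{ exists for a.e. }s.\tag{2.2}$$

**Proposition 2.1** ([Do, Theorem 5.5], [MS, Theorem 3.1]). *Under (2.1) and (2.2), the Mosco limit $I_f''(\bar v,\bar z;\cdot)$ exists and equals $I_\varphi$.*

**Definition 2.1.** The triple $(f,\bar u,\bar z)$ is *admissible* if (2.1) and (2.2) hold and

$$\partial^2I_f(\bar v,\bar z)\text{ is bounded in }L^q.\tag{2.3}$$

The operator $A$ *obeys the chain rule* if, for every admissible triple, the Mosco limit $C_f''(\bar u,A^*\bar z;\cdot)$ exists and equals $I_\varphi\circ A$.

Condition (2.3) says that $I_\varphi$ is finite and continuous on $L^p$. It holds if $f(s,\cdot)$ is affine near $\bar v(s)$ for a.e. $s$. For $p\ge2$ it also holds if the sets $\partial^2f(s,\bar v(s),\bar z(s))$ are uniformly bounded. It cannot simply be dropped: (1.1) fails at $\bar u=0$, $\bar z=0$ when $S$ is a point, $Ah=(h,0)$, and $f$ is the indicator function of the unit disc centred at $(0,1)$.

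Since $\delta_t^2C_f(\bar u,A^*\bar z;h)=\delta_t^2I_f(\bar v,\bar z;Ah)$, Proposition 2.1 always gives the lower inequality required of a Mosco limit. The obstruction to the upper inequality is the linear space

$$\mathcal N(A):=\{y\in X^*:\ \exists\,z_k\in L^q\text{ with }z_k\to0\text{ in measure and }\|A^*z_k-y\|\to0\}.$$

**Lemma 2.1.** *Let $r:S\to\,]0,1]$ be measurable, and let*

$$X_r:=\{h\in X:\ |Ah|\le cr\text{ a.e. for some constant }c\}.$$

*Then every $h\in X$ that annihilates $\mathcal N(A)$ belongs to the closure of $X_r$.*

*Proof.* It suffices to show that every $y\in X^*$ annihilating $X_r$ belongs to $\mathcal N(A)$. Suppose $(y,0)$ is not in the closure of the subspace $\{(A^*z,rz):z\in L^q\}$ of $X^*\times L^1$. The Hahn–Banach theorem gives $h\in X$ and $b\in L^\infty$ such that $\langle y,h\rangle\ne0$ and $\langle z,Ah\rangle=\langle z,rb\rangle$ for all $z\in L^q$. Then $Ah=rb$, so $h\in X_r$, a contradiction. Hence there are $z_k\in L^q$ with $A^*z_k\to y$ and $rz_k\to0$ in $L^1$. Since $r>0$, they tend to zero in measure. □

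The first part of the next theorem uses the familiar device of constructing the approximating sequences on a dense set of directions; compare [CW, Section 3].

**Theorem 2.1.** *Let $h\in X$.*

(a) *Suppose $h$ annihilates $\mathcal N(A)$. For every admissible triple and every $t_k\to0^+$, there is a strongly convergent sequence $h_k\to h$ such that*

$$\delta_{t_k}^2C_f(\bar u,A^*\bar z;h_k)\to I_\varphi(Ah).$$

(b) *Suppose $h$ does not annihilate $\mathcal N(A)$. Then there is a measurable function $r:S\to\,]0,+\infty]$ such that, for $f(s,a)=(|a|-r(s))_+$, the triple $(f,0,0)$ is admissible with $\varphi=0$, while for suitable $t_k,\tau_k\to0^+$,*

$$\delta_{\tau_k}^2C_f(0,0;h)\to0,\qquad\delta_{t_k}^2C_f(0,0;h_k)\to+\infty\quad\text{whenever }h_k\to h\text{ weakly}.$$

*Proof.* (a) Put

$$\tilde f(s,a):=f(s,\bar v(s)+a)-f(s,\bar v(s))-\langle\bar z(s),a\rangle.$$

By (2.3), $I_\varphi$ is finite on constant functions, so $\varphi(s,\cdot)$ is finite for a.e. $s$. Epi-convergence of convex functions on $\mathbb R^d$ to a finite limit is uniform on compact sets [RW, Theorem 7.17]. Thus $2t^{-2}\tilde f(s,ta)\to\varphi(s,a)$ uniformly for bounded $a$. In particular, there is a least integer $l(s)\ge1$ such that

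$$\tilde f(s,a)\le l(s)^2|a|^2\quad\text{for all rational }a\text{ with }|a|<1/l(s).$$

The function $r:=1/l$ is measurable. By lower semicontinuity, the inequality holds for all $|a|\le r(s)$.

If $|Ah'|\le cr$ and $t\le1/c$, then

$$0\le2t^{-2}\tilde f(s,t(Ah')(s))\le2c^2.$$

Dominated convergence gives $\delta_t^2C_f(\bar u,A^*\bar z;h')\to I_\varphi(Ah')$ for every $h'\in X_r$. By Lemma 2.1, $h$ is a limit of such directions. Since $I_\varphi\circ A$ is continuous, a diagonal argument completes the proof of (a).

(b) Choose $y\in\mathcal N(A)$ with $\langle y,h\rangle>0$, and let $z_k$ be as in the definition of $\mathcal N(A)$. Write $v=Ah$. Take $\varepsilon_k\to0$ with $\mu\{|z_k|>\varepsilon_k\}\to0$, and set

$$B_k:=\{\varepsilon_k<|z_k|\le M_k,\ |v|\le M_k\}.$$

If $M_k\ge1$ increases fast enough, then $\|z_k-1_{B_k}z_k\|_q\to0$. We may therefore assume that $z_k$ vanishes outside $B_k$. Put

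$$t_k:=\frac1{kM_k},\qquad r_k:=t_k^2,\qquad\tau_k:=\frac{r_k}{M_k}.$$

Since $\mu(B_k)\to0$, a recursive choice of a subsequence, which we relabel, ensures that

$$\int_{B_{k+1}}(1+|v|)\,d\mu\le2^{-k}\tau_k\quad\text{for all }k.$$

Almost every $s$ lies in only finitely many $B_k$. Define $r(s):=\min\{r_k:s\in B_k\}$ when this index set is finite and nonempty, and $r(s):=+\infty$ otherwise. Each $f(s,\cdot)$ vanishes near the origin, so $(f,0,0)$ is admissible with $\varphi=0$.

Outside $\bigcup_{j>k}B_j$ we have $\tau_k|v|\le r$. Consequently,

$$\delta_{\tau_k}^2C_f(0,0;h)\le\frac2{\tau_k}\sum_{j>k}\int_{B_j}|v|\,d\mu\le2^{2-k}.$$

On the other hand, $r\le r_k$ and $|z_k|\le M_k$ a.e. on $B_k$. If $h_k\to h$ weakly, then

$$\delta_{t_k}^2C_f(0,0;h_k)\ge\frac2{t_k^2}\int_{B_k}(t_k|Ah_k|-r_k)\,d\mu\ge2k\langle A^*z_k,h_k\rangle-2\mu(S),$$

and the last expression tends to $+\infty$. □

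Write $W:=\ker A^*$. Let $\widehat W$ be the set of all $z\in L^q$ that are limits in measure of elements of $W$. We call $W$ *closed in measure* if $\widehat W=W$.

**Corollary 2.1.** *The following conditions are equivalent:*

$$A\text{ obeys the chain rule};\tag{2.4}$$

$$\text{the Mosco limit }C_f''(\bar u,A^*\bar z;\cdot)\text{ exists for every admissible triple};\tag{2.5}$$

$$\mathcal N(A)=\{0\}.\tag{2.6}$$

*When they hold, every admissible triple satisfies*

$$\partial^2C_f(\bar u,A^*\bar z)=A^*[\partial^2I_f(A\bar u,\bar z)].\tag{2.7}$$

*If $A$ has closed range, then $\mathcal N(A)=A^*\widehat W$, so the conditions hold if and only if $W$ is closed in measure.*

*Proof.* The equivalences follow from Theorem 2.1. The right-hand side of (2.7) is convex and weakly compact, and its support function is $[I_\varphi\circ A]^{1/2}$. This proves (2.7).

If $w_k\in W$ tends to $z\in L^q$ in measure, then $z_k=z-w_k$ shows that $A^*z\in\mathcal N(A)$. Conversely, suppose $A$ has closed range, $z_k\to0$ in measure, and $A^*z_k\to y$. The range of $A^*$ is closed, so $y=A^*z$ for some $z$, and the distance in $L^q$ from $z-z_k$ to $W$ tends to zero. Hence $z\in\widehat W$. □

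In particular, $A$ obeys the chain rule if its range has finite codimension. This covers velocity functionals with both endpoints fixed.

## 3. DIFFERENTIAL OPERATORS WITH CONSTANT COEFFICIENTS

Now $S=\Omega$ is a nonempty bounded open subset of $\mathbb R^n$, with Lebesgue measure. Let $P$ be a $d\times m$ matrix of real polynomials on $\mathbb R^n$. We assume that $P$ is *homogeneous*, meaning that the entries of each column are homogeneous of a common degree.

Let $X$ be the Banach space obtained from $C_c^\infty(\Omega;\mathbb R^m)$ by completion for the seminorm $\|P(\partial)u\|_p$, and let $A=P(\partial)$. For the gradient, $X=W_0^{1,p}(\Omega)$. In general, $A$ is an isometry onto a closed subspace of $L^p$, and $W$ consists of the $z\in L^q$ that solve

$$P(\partial)^Tz=0\tag{3.1}$$

in the sense of distributions on $\Omega$. Let $\mathcal S$ be the space of real solutions of (3.1) in $C^\infty(\mathbb R^n)$, and $\mathcal S_{\mathbb C}$ its complexification. For a subspace $L\subset\mathbb R^n$, the orthogonal projections onto $L$ and $L^\perp$ are denoted by $\pi_L$ and $\pi_L^\perp$.

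**Definition 3.1.** A *d'Alembert family* is a finite, possibly empty, list of pairs $(L_j,b_j)$, where $L_j$ is a subspace of $\mathbb R^n$ and $b_j:L_j^\perp\to\mathbb R^d$ is a nonzero polynomial map. The subspaces may be repeated, and may equal $\{0\}$ or $\mathbb R^n$. The *sums* of the family are the functions

$$x\mapsto\sum_{j=1}^Jg_j(\pi_{L_j}x)\,b_j(\pi_{L_j}^\perp x)\tag{3.2}$$

with scalar *profiles* $g_j\in C^\infty(L_j)$. We say that $P$ is of *d'Alembert type* if the sums of some family form a dense subspace of $\mathcal S$ for the topology of $C^\infty(\mathbb R^n)$.

We need the following consequence of the Ehrenpreis–Palamodov fundamental principle; see [Eh], [Pa], or [Bj, Chapter 8].

**Proposition 3.1.** *There is an integer $k_0$ such that, for every convex open set $U$, the solutions of (3.1) of the form $e^{\zeta\cdot x}b(x)$, with $\zeta\in\mathbb C^n$ and $b$ a $\mathbb C^d$-valued polynomial of degree at most $k_0$, span a dense subspace of the complex solutions in $C^\infty(U)$.*

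The next two lemmas show that closure in measure produces a d'Alembert family. Let $\mathcal H$ be the set of functions in $C^\infty(\mathbb R^n;\mathbb C^d)$ that are, on every ball, limits in measure of elements of $\mathcal S_{\mathbb C}$. This is a closed subspace of $C^\infty$. It is invariant under conjugation, translations and positive dilations, and hence under differentiation.

**Lemma 3.1.** *Let $b$ be a polynomial map and $\zeta\in\mathbb C^n$. If $e^{\zeta\cdot x}b(x)\in\mathcal H$, then*

$$e^{(\alpha\zeta+\beta\bar\zeta)\cdot x}b(x)\in\mathcal H\quad\text{for all }\alpha,\beta\in\mathbb C.$$

*Proof.* Write $b=\sum_ib_{[i]}$, with $b_{[i]}$ homogeneous of degree $i$. The function $e^{\lambda\zeta\cdot x}\sum_i\lambda^ib_{[i]}(x)$ belongs to $\mathcal H$ for $\lambda>0$, and is entire in $\lambda$. Its derivatives at $\lambda=0$ therefore belong to $\mathcal H$. This gives

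$$\sum_ig^{(i)}(\zeta\cdot x)\,b_{[i]}(x)\in\mathcal H\tag{3.3}$$

for every complex polynomial $g$ of one variable.

Put $G(w)=e^{\alpha w+\beta\bar w}$. Fix a ball $U$ and $\varepsilon>0$. The image of Lebesgue measure on $U$ under $x\mapsto\zeta\cdot x$ is a finite measure on $\mathbb C$ with compact support. Up to a mass $\varepsilon$, it is carried by finitely many disjoint closed squares, as small as we please. Near the square with centre $w_0$, define

$$g_0(w):=G(w_0)e^{w-w_0}.$$

If the squares are small enough, all the derivatives $g_0^{(i)}=g_0$ are within $\varepsilon$ of $G$ on them. Runge's theorem and Cauchy's estimates give a polynomial $g$ with $|g^{(i)}-G|<2\varepsilon$ on the squares for all $i\le\deg b$. Thus $G(\zeta\cdot x)b(x)$ is a limit in measure on $U$ of functions (3.3). □

Consider the closed set

$$T:=\{(\zeta,b):\ \deg b\le k_0,\ e^{\zeta\cdot x}b(x)\in\mathcal H\},$$

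which lies in a finite dimensional complex vector space.

**Lemma 3.2.** *Every irreducible algebraic subset of $T$ is contained in a product $L_{\mathbb C}\times\mathcal B\subset T$, where $L_{\mathbb C}$ is the complexification of a subspace $L\subset\mathbb R^n$ and $\mathcal B$ is a linear space of polynomials. For such a product,*

$$g(\pi_Lx)\,b(x)\in\mathcal H\quad\text{for all }g\in C^\infty(L;\mathbb C),\ b\in\mathcal B.\tag{3.4}$$

*Moreover, there is a d'Alembert family whose sums belong to $\mathcal H$ and contain $\mathcal S$ in their $C^\infty$ closure.*

*Proof.* Among the irreducible algebraic subsets of $T$ containing the given one, choose $\Gamma$ of maximal dimension. Let $\overline\Gamma$ be its complex conjugate. On $\mathbb C^2\times\Gamma\times\overline\Gamma$ define

$$\Phi\big(\alpha,\beta,(\zeta,b),(\zeta',b')\big):=(\alpha\zeta+\beta\zeta',b).$$

We first show that $\Phi$ takes its values in $T$. Let $\ell$ be a continuous linear form on $C^\infty$ that vanishes on $\mathcal H$. The function $F=\ell(e^{(\alpha\zeta+\beta\zeta')\cdot x}b)$ is entire. By Lemma 3.1, it vanishes at $(\alpha,\beta,\omega,\bar\omega)$ for every $\omega\in\Gamma$. If $u\mapsto\omega(u)$ is a holomorphic chart at a regular point of $\Gamma$, then

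$$(u,u')\mapsto F\big(\alpha,\beta,\omega(u),\overline{\omega(\overline{u'})}\big)$$

is holomorphic and vanishes for $u'=\bar u$. It therefore vanishes identically. The regular points of an irreducible variety form a connected dense subset, so $F=0$ on $\mathbb C^2\times\Gamma\times\overline\Gamma$. Since $\ell$ was arbitrary, the assertion follows.

The Euclidean closure of the image of an irreducible variety under a polynomial map is an irreducible algebraic set. For $\Phi$, this set lies in $T$ and contains $\Gamma$. By maximality it equals $\Gamma$.

Let $Z$ and $\mathcal B_0$ be the two projections of $\Gamma$. Taking $(\alpha,\beta)=(0,1)$ gives $\overline Z\times\mathcal B_0\subset\Gamma$. Hence $Z=\overline Z$ and $\Gamma=Z\times\mathcal B_0$. Taking general $\alpha,\beta$ now shows that $Z$ is a linear space. Thus $Z=L_{\mathbb C}$, and we take $\mathcal B=\operatorname{span}\mathcal B_0$. Exponentials span a dense subspace of $C^\infty(L;\mathbb C)$, which proves (3.4).

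For fixed $L$, consider all polynomials $b$ such that $g(\pi_Lx)b(x)\in\mathcal H$ for every $g$. They form a space that is stable under conjugation, under differentiation along $L$, and under multiplication by polynomials in $\pi_Lx$. Use coordinates $x=(x',x'')\in L\times L^\perp$ and write $b=\sum_\nu(x')^\nu b_\nu(x'')$. Taylor's formula gives

$$\nu!\,b_\nu=\sum_\kappa\frac{(-x')^\kappa}{\kappa!}\,\partial_{x'}^{\nu+\kappa}b,$$

so the real and imaginary parts of each $b_\nu$ belong to the same space.

Apply this to each of the finitely many irreducible components of the algebraic set

$$\{(\zeta,b):\ \deg b\le k_0,\ e^{\zeta\cdot x}b(x)\in\mathcal S_{\mathbb C}\},$$

with $b$ running through a basis of the corresponding $\mathcal B$. We obtain a d'Alembert family whose sums lie in $\mathcal H$. These sums include the real and imaginary parts of all the solutions listed in Proposition 3.1, so their closure contains $\mathcal S$. □

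We turn to the converse. A sequence of sums may converge in measure while being very large on small sets. We shall modify it on those sets, without leaving the family, so that it becomes bounded in a Hilbert space.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $Y$ be a random vector with law $\gamma$. Put

$$E_L\psi(x):=\mathbb E\,\psi(\pi_Lx+\pi_L^\perp Y).$$

This function depends only on $\pi_Lx$, and $E_NE_L=E_N$ when $N\subset L$. The next lemma enlarges a small set so that each remaining point sees very little of it along any of the given fibres.

**Lemma 3.3.** *Let $L_1,\dots,L_J$ be subspaces of $\mathbb R^n$, and let $\varepsilon>0$. There are a compact neighbourhood $D$ of the origin and a constant $c$ with the following property. For every Borel set $B$ there is a Borel set $K\subset D\setminus B$ such that*

$$\gamma(D\setminus K)\le c\,\gamma(B),\qquad E_{L_j}1_{K^c}(x)\le\varepsilon\quad\text{for all }x\in K\text{ and all }j.$$

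*Proof.* Let $\mathcal L$ consist of $\{0\}$, $\mathbb R^n$, and all intersections of the $L_j$. Choose $\rho\in[0,1[$ such that $|\pi_Lv|\le\rho|v|$ whenever $L,M\in\mathcal L$ and $v\in M$ is orthogonal to $L\cap M$. Put $\eta=(1-\rho^2)/2$. The parameters $R>0$ and $\theta\in\,]0,1[$ will be fixed below. For $L\in\mathcal L$ of dimension $i$, define

$$D_L:=\{x:|\pi_Lx|^2\le R^2(1-\eta^i)\},\qquad B_L:=\{E_L1_B>\tfrac12\theta^{n-i}\}.$$

Set $D=\bigcap_LD_L$ and $K=D\setminus\bigcup_LB_L$. Then $D$ is a compact neighbourhood of $0$, and $B_{\mathbb R^n}=B$. Markov's inequality gives the first estimate with $c=2|\mathcal L|\theta^{-n}$.

Fix $x\in K$ and $M=L_j$, and put $\Xi=\pi_Mx+\pi_M^\perp Y$. We must bound the probability that $\Xi\notin K$. If $L\subset M$, then $\pi_L\Xi=\pi_Lx$, so $\Xi\in D_L\setminus B_L$.

Otherwise, $N=L\cap M$ has dimension $l<i=\dim L$. With $v=\pi_Mx-\pi_Nx$, we have

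$$\pi_L\Xi=\pi_Nx+\pi_Lv+\pi_L\pi_M^\perp Y.$$

The last two terms lie in $L\cap N^\perp$. Since $x\in D$,

$$|\pi_Nx+\pi_Lv|^2\le(1-\rho^2)|\pi_Nx|^2+\rho^2|\pi_Mx|^2\le R^2(1-2\eta^{l+1})\le R^2(1-2\eta^i).$$

Thus $\Xi\notin D_L$ forces $|Y|>R\eta^n/2$. Fix $R$ so large that this event has probability at most $\varepsilon/2$.

The vector $\pi_Lv+\pi_L\pi_M^\perp Y$ is Gaussian in $L\cap N^\perp$. Its mean has norm at most $R$. Its covariance is independent of $x$, positive definite, and bounded above by the identity. Its density with respect to the standard Gaussian measure of $L\cap N^\perp$ therefore has $L^2$ norm at most some constant $c_R$. By the Cauchy–Schwarz inequality, and because $x\notin B_N$,

$$\mathbb P(\Xi\in B_L)^2\le c_R^2\,E_N1_{B_L}(x)\le2c_R^2\,\theta^{i-n}E_N1_B(x)\le c_R^2\,\theta.$$

It remains to choose $\theta$ with $|\mathcal L|\,c_R\sqrt\theta\le\varepsilon/2$. □

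Given a d'Alembert family, let $\mathcal M\subset L^2(\gamma;\mathbb R^d)$ be the space of functions (3.2) whose profiles are square integrable for the standard Gaussian measures of the $L_j$. Lemma A in the appendix shows that $\mathcal M$ is closed.

**Lemma 3.4.** *There is a compact neighbourhood $D$ of the origin such that every bounded function on $D$ which is a limit in measure on $D$ of elements of $\mathcal M$ agrees a.e. on $D$ with an element of $\mathcal M$.*

*Proof.* All unmarked norms are Gaussian $L^2$ norms. Normalize $\|b_j\|=1$, and put $c_1=\max_j\|b_j\|_{L^4(\gamma)}$. By Lemma A and the open mapping theorem, there is $c_0$ such that each $w\in\mathcal M$ has profiles satisfying $\sum_j\|g_j\|\le c_0\|w\|$. Apply Lemma 3.3 with $c_0c_1\varepsilon^{1/4}\le1/2$.

Let $K$ be one of the resulting sets, and let $w\in\mathcal M$ have profiles $g_j$. Replace $g_j$ by zero wherever $E_{L_j}1_{K^c}>\varepsilon$. The new profiles $g_j'$ define a function $w'\in\mathcal M$ that equals $w$ on $K$. The Cauchy–Schwarz inequality along the fibres gives

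$$\|1_{K^c}\,g_j'b_j\|^2=\int|g_j'|^2\,E_{L_j}(|b_j|^21_{K^c})\,d\gamma\le c_1^2\varepsilon^{1/2}\|g_j\|^2.$$

Consequently, $w'$ admits profiles whose norms have sum at most

$$c_0\|w'\|\le c_0\|1_Kw\|+\tfrac12\sum_j\|g_j\|.$$

After finitely many repetitions of this step, we obtain $\tilde w\in\mathcal M$ with

$$\tilde w=w\ \text{ a.e. on }K,\qquad\|\tilde w\|\le2c_0\|1_Kw\|+1.\tag{3.5}$$

Now let $z$ be as in the statement. Choose $w_k\in\mathcal M$ so that the sets $B_k=\{x\in D:|w_k-z|>1/k\}$ satisfy $\gamma(B_k)\to0$. Let $K_k$ correspond to $B_k$, and let $\tilde w_k$ be given by (3.5). The sequence $\tilde w_k$ is bounded in $\mathcal M$. It tends to $z$ in measure on $D$, and hence in $L^1(D)$. Any of its weak cluster points belongs to $\mathcal M$ and equals $z$ on $D$. □

We can now prove the main result.

**Theorem 3.1.** *Let $P$ be homogeneous, let $\Omega$ be nonempty, bounded and open, and let $1<p<+\infty$. The following conditions are equivalent:*

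$$A=P(\partial)\text{ obeys the chain rule};\tag{3.6}$$

$$\text{the space }W\text{ of }L^q\text{ solutions of (3.1) on }\Omega\text{ is closed in measure};\tag{3.7}$$

$$P\text{ is of d'Alembert type}.\tag{3.8}$$

*In particular, the validity of the chain rule depends neither on $p$ nor on $\Omega$.*

*Proof.* The equivalence of (3.6) and (3.7) is contained in Corollary 2.1.

Assume (3.7). The real and imaginary parts of any element of $\mathcal H$ restrict to elements of $\widehat W=W$. Since $\mathcal H$ is translation invariant, its elements solve (3.1) everywhere. Thus

$$\mathcal H=\mathcal S_{\mathbb C},\tag{3.9}$$

and (3.8) follows from Lemma 3.2.

Assume (3.8), and let $\mathcal M$ and $D$ be associated with a family as in Definition 3.1. Approximating the profiles by test functions shows that every element of $\mathcal M$ solves (3.1) in the sense of distributions.

Let $w_k\in W$ tend in measure to $z\in L^q$. We show that $z$ solves (3.1) near an arbitrary point of $\Omega$. After a translation and a dilation, this point is the origin, and $D$ lies in an open ball $U$ with $\overline U\subset\Omega$.

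Let $\mathcal Y$ be the closed subspace of $L^q(D)$ formed by the limits in measure of elements of $\mathcal M$. It contains the restrictions of all sums, since their profiles may be cut off. By (3.8) and Proposition 3.1, it contains the restrictions of all smooth solutions on $U$. By mollification, it contains $w_k(\cdot-a)$ for all $k$, whenever $|a|<\operatorname{dist}(\overline U,\partial\Omega)/2$. It therefore contains $z(\cdot-a)$ for these $a$.

Averaging in $a$, we see that $\mathcal Y$ contains every mollification of $z$ of sufficiently small radius. These functions are bounded on $D$. By Lemma 3.4, they solve (3.1) in the interior of $D$. The same is then true of $z$, which proves (3.7). □

**Remark 3.1.** Lemma 3.4 also justifies the terminology. If $P$ is of d'Alembert type, every smooth solution is locally *equal* to a function (3.2) with square integrable profiles.

## 4. APPLICATIONS

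### 4.1. Three classes of operators

We keep the setting of Section 3. We say that the chain rule *fails in every direction* if the conclusion of Theorem 2.1(b) holds for every $h\ne0$. This is the case when $\widehat W=L^q$, because then $\mathcal N(A)=X^*$.

**Proposition 4.1.** *A nonzero scalar homogeneous operator $P(\partial)$ obeys the chain rule if and only if $P$ is a constant times a product of real linear forms. Otherwise the rule fails in every direction.*

*Proof.* Suppose $P(\xi)$ is a multiple of $\prod_{i=1}^l(a_i\cdot\xi)$, with real $a_i$. Write $\Delta_aw=w(\cdot+a)-w$. On each compact subset of $\Omega$, for all sufficiently small $t$, every $w\in W$ satisfies $\Delta_{ta_1}\cdots\Delta_{ta_l}w=0$. This identity passes to limits in measure. Dividing by $t^l$ and letting $t\to0$ shows that $\widehat W=W$.

Otherwise, $P$ has an irreducible complex factor whose zero set $Z$ is contained in no complexified real hyperplane. Lemma 3.2, applied to $Z\times\{1\}$, gives $L=\mathbb R^n$. By (3.4), $\mathcal H$ contains every smooth function. Hence $\widehat W=L^q$. □

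Thus $\partial_1\cdots\partial_n$ and $\partial_1^2-\partial_2^2$ obey the chain rule, whereas $\partial_1^2+\partial_2^2$ and $\partial_1^2-\partial_2^2-\partial_3^2$ do not.

**Proposition 4.2.** *Suppose the rank of $P(\xi)$ is constant on $\mathbb R^n\setminus\{0\}$. Then $P(\partial)$ obeys the chain rule if and only if $\ker P(\zeta)^T$ is the same subspace of $\mathbb C^d$ for all $\zeta\in\mathbb C^n\setminus\{0\}$.*

*Proof.* Assume the chain rule, and take a family as in Definition 3.1. Let $G$ be the complex span of the constant vectors $b_j$ for which $L_j=\mathbb R^n$. Then $G\subset\ker P(\zeta)^T$ for all $\zeta$.

Choose a real $\xi\ne0$ outside all the proper subspaces $L_j$. For each of these, choose $a_j\in L_j^\perp$ with $a_j\cdot\xi\ne0$. A high power of $\prod_j\partial_{a_j}$ maps every sum, and hence every element of $\mathcal S_{\mathbb C}$, to a $G$-valued function. Applying it to $e^{\xi\cdot x}b$ shows that $\ker P(\xi)^T=G$. By the rank assumption, this holds for every real $\xi\ne0$.

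If $\zeta\ne0$ and $P(\zeta)^Tb=0$, then Lemma 3.1 and (3.9) give $P(\operatorname{Re}\zeta)^Tb=P(\operatorname{Im}\zeta)^Tb=0$. Hence $b\in G$.

Conversely, suppose the kernel is a fixed space $G$. It is invariant under conjugation, and every smooth $G$-valued function is a solution. Let $e^{\zeta\cdot x}b(x)$ be a solution with $\zeta\ne0$, and subtract its orthogonal projection onto $G$. The leading homogeneous part of the remaining polynomial takes values in $G\cap G^\perp$, so that polynomial is zero. By Proposition 3.1, $\mathcal S_{\mathbb C}$ is generated by the $G$-valued functions and finitely many polynomials. Thus $P$ is of d'Alembert type. □

**Example 4.1.** The divergence obeys the chain rule, both on vector fields and on symmetric matrix fields. For $n\ge2$, the gradient, the symmetric gradient and the Hessian do not. For the gradient the rule fails in every direction: Lemma 3.2 applies to the irreducible quadric $\{(\zeta,b)\in\mathbb C^n\times\mathbb C^n:\zeta\cdot b=0\}$, whose two projections are onto.

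**Proposition 4.3.** *Let $n\ge2$, and suppose that (3.1) is the system*

$$\partial_nz=\sum_{i<n}M_i\,\partial_iz,$$

*with real $d\times d$ matrices $M_i$. Then $P(\partial)$ obeys the chain rule if and only if the $M_i$ are simultaneously diagonalizable over $\mathbb R$.*

*Proof.* If they are, the system splits into transport equations and is of d'Alembert type.

Conversely, assume (3.9). For $\xi\in\mathbb R^{n-1}$, put $M(\xi)=\sum_i\xi_iM_i$, and write $x=(x',x_n)$. If $M(\xi)b_0=\lambda b_0$ and $M(\xi)b_1=\lambda b_1+b_0$, then

$$e^{\xi\cdot x'+\lambda x_n}(b_1+x_nb_0)$$

is a solution. Lemma 3.1 with $\alpha=\beta=0$ shows that $b_1+x_nb_0$ is a solution too, so $b_0=0$. Thus every $M(\xi)$ is diagonalizable over $\mathbb C$.

By Lemma 3.2, the pairs $(\zeta,b)\in T$ with $b$ constant are covered by finitely many products $L_{\mathbb C}\times\mathcal B\subset T$. Project these spaces $L$ to $\mathbb R^{n-1}$, and choose $\xi$ outside all the projections that are proper subspaces. If $M(\xi)b=\lambda b$, then $((\xi,\lambda),b)$ lies in a product whose $L$ projects onto $\mathbb R^{n-1}$. For each coordinate vector $\mathbf e_i$ there is consequently a real $\lambda_i$ with $(\mathbf e_i,\lambda_i)\in L$, and this gives $M_ib=\lambda_ib$. Hence $\mathbb C^d$ has a basis of common eigenvectors with real eigenvalues. Their real and imaginary parts span $\mathbb R^d$. □

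For symmetric matrices, this is the commutation condition that appears in Brenner's theorem [Br] on the $L^p$ Cauchy problem.

### 4.2. Marginal and martingale constraints

The classification also applies when the constraints are given by moments rather than by a differential operator. We write $\psi_C$ for the indicator function of a set $C$.

**Proposition 4.4.** *Let $\Omega$ be bounded, open and convex. Let $\mathcal R$ be the space of sums of a d'Alembert family, and suppose that it is invariant under translations and positive dilations. Put*

$$V:=\Big\{v\in L^p:\int_\Omega\langle w,v\rangle\,dx=0\text{ for all }w\in\mathcal R\Big\}.$$

*If $f$, $\bar v\in L^p$ and $\bar z\in L^q$ satisfy (2.1)–(2.3), then $F=I_f+\psi_{\bar v+V}$ satisfies*

$$F''(\bar v,\bar z;\cdot)=I_\varphi+\psi_V,\qquad\partial^2F(\bar v,\bar z)=\partial^2I_f(\bar v,\bar z)+V^\perp.$$

*Proof.* The polynomial rows $Q$ such that $Q(\partial)\mathcal R=0$ form a module. It is graded, by dilation invariance, and finitely generated. Let the rows of $P^T$ be homogeneous generators. Then $\mathcal R\subset\mathcal S$.

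Let $\mathcal R_l$ be the space of homogeneous Taylor terms of degree $l$, at the origin, of elements of $\mathcal R$. Differentiating dilations shows that $\mathcal R_l$ lies in the $C^\infty$ closure of $\mathcal R$. If a homogeneous row $Q$ of degree $l$ annihilates $\mathcal R_l$, then $(Q(\partial)w)(0)=0$ for all $w\in\mathcal R$. By translation invariance, $Q$ belongs to the module. Finite dimensional duality now shows that $\mathcal R_l$ contains all homogeneous polynomial solutions of degree $l$. The exponential solutions are limits of their Taylor polynomials, so Proposition 3.1 implies that $\mathcal R$ is dense in $\mathcal S$. Thus $P$ is of d'Alembert type.

Since $\Omega$ is convex, dilation and mollification approximate each element of $W$ in $L^q$ by smooth solutions on convex neighbourhoods of $\overline\Omega$. Hence $\mathcal R$ is dense in $W$, and $V=W^\perp$ is the range of $A$. Theorem 3.1, applied at the origin to the integrand $f(s,\bar v(s)+\cdot)$, gives the first formula. The second follows by comparing support functions, since the sum of a weakly compact convex set and a closed subspace is closed. □

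**Example 4.2.** With $d=1$ and all $b_j=1$, the proposition covers any finite number of prescribed linear marginals of a density, such as its X-ray transforms in finitely many directions. On $\Omega\subset\mathbb R^l\times\mathbb R^l$, the space of functions

$$g_1(x)+g_2(y)+\langle g_3(x),y-x\rangle$$

also satisfies the hypotheses. It describes the constraints of martingale optimal transport.

## 5. CONCLUSIONS

For admissible data, the pointwise formula (1.1) does not need a surjective operator. The results above identify what it does need:

(a) for a general operator, the condition $\mathcal N(A)=\{0\}$, which for closed range means that $\ker A^*$ is closed in measure (Corollary 2.1);

(b) for a homogeneous operator with constant coefficients and Dirichlet conditions, an adjoint system of d'Alembert type (Theorem 3.1).

When these conditions fail, the second Mosco derivative itself fails to exist for some Lipschitz integrand (Theorem 2.1). That integrand depends measurably on $s$, so the necessity statements do not concern the smaller class of autonomous integrands. We have not classified operators with lower-order terms, since both halves of the proof of Theorem 3.1 use dilations. Nor have we treated unbounded second-order subdifferentials.

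## APPENDIX

The following lemma was used in Section 3. For $d=1$ and constant $b_j$, it corresponds, through the Wiener chaos decomposition, to Hartz's theorem on sums of Fock spaces [Ha]. The reduction to subspaces with trivial intersection and the use of compact products of projections in a $C^*$-algebra come from that paper.

**Lemma A.** *For every d'Alembert family, the space $\mathcal M$ is closed in $L^2(\gamma;\mathbb R^d)$.*

*Proof.* We complexify, normalize $\|b_j\|=1$, and abbreviate $\pi_j=\pi_{L_j}$. Let $M_j$ be the closed subspace of functions $g(\pi_jx)b_j(\pi_j^\perp x)$, and let $\Pi_j$ be the orthogonal projection onto it. We must show that the addition map

$$\Sigma:M_1\oplus\cdots\oplus M_J\to L^2(\gamma;\mathbb C^d)$$

has closed range. We use induction on $J$, in all dimensions at once. The case $J\le1$ is clear.

Put $L_0=\bigcap_jL_j$. Then $\Sigma$ is the tensor product of the identity of the Gaussian $L^2$ space of $L_0$ with the addition map for the family $(L_j\cap L_0^\perp,b_j)$ in $L_0^\perp$. Tensoring with an identity preserves closed range, so we may assume that $L_0=\{0\}$.

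We first show that a product $\Pi_{j_1}\cdots\Pi_{j_l}$ in which every index occurs is compact. We have

$$\Pi_jz(x)=b_j(\pi_j^\perp x)\;\mathbb E\big[b_j(\pi_j^\perp Y)\cdot z(\pi_jx+\pi_j^\perp Y)\big].$$

Take independent standard Gaussian vectors $\Xi_0,Y_1,\dots,Y_l$, and set $\Xi_i=\pi_{j_i}\Xi_{i-1}+\pi_{j_i}^\perp Y_i$. Then

$$(\Pi_{j_1}\cdots\Pi_{j_l}z)(\Xi_0)=\mathbb E[\kappa\,z(\Xi_l)\mid\Xi_0],$$

where $\kappa$ is a matrix polynomial in $\Xi_0,Y_1,\dots,Y_l$.

Both $\Xi_0$ and $\Xi_l$ are standard Gaussian. Their cross-covariance is $\pi_{j_l}\cdots\pi_{j_1}$, which has norm less than one because $L_0=\{0\}$. The covariance of $(\Xi_0,\Xi_l)$ therefore has its eigenvalues in $]0,2[$. Hence the law of this pair has a density with respect to $\gamma\otimes\gamma$ that belongs to $L^\sigma(\gamma\otimes\gamma)$ for some $\sigma>2$. The kernel of our product is this density multiplied by $\mathbb E[\kappa\mid\Xi_0,\Xi_l]$, which is a polynomial. The kernel is thus square integrable, and the product is compact.

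Now put $\Theta=\Sigma^*\Sigma$, and let $e_j$ be the coordinate projections of $\bigoplus_jM_j$. Let $\mathcal C$ be the $C^*$-algebra generated by these operators, and let $\mathcal I_j$ be the closed two-sided ideal generated by $e_j$. The block $e_i\Theta e_j$ is the restriction of $\Pi_i$ to $M_j$, and $\sum_je_j=I$. By the preceding paragraph, every word in the generators that contains all the $e_j$ is compact. Consequently,

$$c_1\cdots c_J\text{ is compact whenever }c_j\in\mathcal I_j\text{ for each }j.\tag{A.1}$$

By induction, each $\Theta_j:=(I-e_j)\Theta(I-e_j)$ has closed range. Choose $\delta\in\,]0,1]$ such that none of these operators has spectrum in $]0,\delta[$. The orthogonal projection $F_j$ onto $\ker\Theta_j$ belongs to $\mathcal C$, and $\Theta_j+F_j\ge\delta I$. Moreover, $Q_j:=F_j-e_j$ is an orthogonal projection whose range lies in $\ker\Sigma$. Put

$$H:=\Theta+\sum_jQ_j.$$

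We have $H\ge\Theta+Q_j$, and $\Theta+Q_j$ equals $\Theta_j+F_j$ modulo $\mathcal I_j$. The image of $H$ in $\mathcal C/\mathcal I_j$ is therefore bounded below by $\delta$. It follows that $(\delta I-H)_+\in\mathcal I_j$ for every $j$.

By (A.1), the $J$-th power of this positive operator is compact, and hence so is the operator itself. Since $H+(\delta I-H)_+\ge\delta I$, the operator $H$ is Fredholm. It leaves both $\ker\Sigma$ and $(\ker\Sigma)^\perp$ invariant, and coincides with $\Theta$ on the latter space. Thus $\Theta$ has closed range, and so does $\Sigma$. □
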